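\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textit{Proof~~}}
{\nolinebreak[4]\hfill$\blacksquare$\par\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\SU}{\mathsf{SU}(2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Strong isomorphism and the limits of entanglement in\\
Eisert-Wilkens-Lewenstein type games with one qubit per player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the Eisert-Wilkens-Lewenstein scheme can be generalized if
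strongly isomorphic classical games are to give strongly isomorphic quantum games. We consider
$n$ players with two classical strategies each. Every player acts on one qubit with an arbitrary
operator from $\SU$, the $n$-qubit state and measurement do not depend on the payoffs, and the
scheme contains the classical game. We prove that such a scheme preserves strong isomorphism if
and only if, up to local unitary operators, it is given by an entangling gate that is a function
of $\sigma_x^{(1)}+\dots+\sigma_x^{(n)}$. The largest entanglement that these schemes can
distribute between two halves of the players is $\frac12\log_2 n+O(1)$ ebits, compared with one
ebit for the usual gate and $n/2-O(1)$ ebits without the isomorphism requirement. Moreover,
their outcomes can be sampled classically with polynomially many arithmetic operations.
\end{abstract}

\section{Introduction}
A quantum game scheme of the Eisert-Wilkens-Lewenstein (EWL) type \cite{ewl,bh} is built from two
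ingredients: the players' strategy sets and the entangling gate. Fr\c{a}ckiewicz \cite{source}
proposed a criterion for judging such schemes. Two classical games that differ only in the
numbering of the players and of their strategies should give strongly isomorphic quantum games.
He proved that the $n$-player scheme with the gate
\begin{equation}\label{usual}
J=\tfrac{1}{\sqrt2}\left(\id^{\otimes n}+\ii\sigma_x^{\otimes n}\right)
\end{equation}
and the strategy sets $\SU$ meets the criterion, and that the usual two-parameter strategies do
not. Papers \cite{three,four} continue this line. They keep the two-player gate fixed and find
the permissible sets of three and four unitary strategies.

The gate, in turn, has mostly been studied under the older requirement that the quantum game
contain the classical one. Shimamura et al.\ \cite{shimamura} showed that this rules out some
entangled states, for example the $W$ state. \"Ozdemir, Shimamura and Imoto \cite{ozdemir} found
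all $n$-qubit states that remain (see also \cite{kk}). They form a family with exponentially many
parameters. Gates for two players with more strategies were constructed in \cite{bolonek}.
Symmetry between the players is usually built in by assuming that the gate commutes with the
exchange of qubits, as in \cite{ferraris}. The criterion of \cite{source} makes no such
assumption. It refers only to payoffs, and it allows arbitrary bijections of $\SU$, which may be
discontinuous and may change from one game to another.

In this paper we find all gates for which the result of \cite{source} holds. We stay in its
setting of two classical strategies, one qubit and the strategy set $\SU$ for each player. We
allow any $n$-qubit state and any measurement, provided that they are independent of the payoffs
and reproduce the classical game. Proposition~\ref{main} shows that the criterion leaves, up to
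local unitary operators, exactly the gates $\exp(\ii h(W))$, where
$W=\sum_i(\id-\sigma_x^{(i)})/2$ and $h$ is a real function. The renumberings of a single explicit
game already force this form. Proposition~\ref{entanglement} then determines the largest
entanglement between $r\le n/2$ players and the rest. It is the entropy of the binomial
distribution with parameters $r$ and $1/2$, up to an error $O(\sqrt{r/n})$. Thus the one ebit
of~(\ref{usual}) can be raised to $\frac12\log_2 n+O(1)$ and no further.
Proposition~\ref{simulation} shows that all these schemes can be simulated efficiently on a
classical computer. Both limitations disappear when the criterion is dropped.

It is known that permutation-symmetric systems of qubits have at most logarithmic entanglement
\cite{stockton} and admit efficient classical simulation \cite{anschuetz}. Our main task is to
derive the symmetry of the gate from a condition on payoffs alone.

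\section{Preliminaries}
We begin with the notions and the notation that the proofs require.

\subsection{Strong isomorphism}
A game in strategic form is a triple $\Gamma=(N,(S_i)_{i\in N},(u_i)_{i\in N})$ of players
$N=\{1,\dots,n\}$, strategy sets and payoff functions. We always assume $n\ge2$. The next
definition follows \cite{garcia,source}.
\begin{definition}
A strong isomorphism from $\Gamma$ to $\Gamma'$ consists of a permutation $\eta$ of $N$ and
bijections $\varphi_i\colon S_i\to S'_{\eta(i)}$ such that $u_i(s)=u'_{\eta(i)}(s')$ for every
player $i$ and every profile $s$, where $s'_{\eta(j)}=\varphi_j(s_j)$ for $j\in N$. If one exists,
we write $\Gamma\cong\Gamma'$.
\end{definition}
All classical games in this paper have $S_i=\{0,1\}$. For strings in $\{0,1\}^n$ we write
$\oplus$ for addition modulo~2, $|x|$ for the number of ones in $x$, and $e_i$ for the $i$th unit
vector. A permutation $\eta$ acts on $n$-tuples by $(\eta x)_{\eta(i)}=x_i$. Two classical games
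are then strongly isomorphic if and only if there are $\eta$ and $c\in\{0,1\}^n$ with
\begin{equation}\label{classicaliso}
u'_{\eta(i)}(\eta x\oplus c)=u_i(x)\quad\text{for all $i$ and $x$}.
\end{equation}
We denote by $\eta\Gamma$ the game $\Gamma'$ defined by~(\ref{classicaliso}) with $c=0$.

\subsection{Eisert-Wilkens-Lewenstein type schemes}
We identify a profile $U=(U_1,\dots,U_n)\in\SU^n$ with the operator
$U_1\otimes\dots\otimes U_n$.
\begin{definition}\label{scheme}
A scheme is a pair $Q=(\rho,(E_x)_{x\in\{0,1\}^n})$, where $\rho$ is a density operator on
$(\mathbb C^2)^{\otimes n}$ and the $E_x$ are positive operators that sum to the identity. It
assigns to a classical game $\Gamma$ the game $\Gamma_Q$ with strategy sets $\SU$ and payoffs
\[
u_i(U)=\sum_x u_i(x)\,p_x(U),\qquad p_x(U)=\tr(E_xU\rho U^\dag).
\]
\begin{itemize}
\item $Q$ is proper if there are $C_i^0,C_i^1\in\SU$ such that
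$p_x(C_1^{x_1},\dots,C_n^{x_n})=1$ for all $x$.
\item $Q$ preserves strong isomorphism if $\Gamma\cong\Gamma'$ implies $\Gamma_Q\cong\Gamma'_Q$.
\item $Q$ and $Q'$ are locally equivalent if there are $A,B\in\SU^n$ with $\rho'=B\rho B^\dag$
and $E'_x=AE_xA^\dag$ for all $x$.
\end{itemize}
\end{definition}
The term \emph{proper} is due to Bleiler \cite{bleiler}. The EWL scheme with a gate $J$ is the case
$\rho=J|0\dots0\rangle\langle0\dots0|J^\dag$ and $E_x=J|x\rangle\langle x|J^\dag$. Locally
equivalent schemes have equally entangled initial states, and they satisfy
$\Gamma_Q\cong\Gamma_{Q'}$ through the maps $U_i\mapsto A_iU_iB_i^\dag$.

A \emph{phase function} is a map $f\colon\{0,1\}^n\to\mathbb R/2\pi\mathbb Z$. Put
$Z^x=\sigma_z^{x_1}\otimes\dots\otimes\sigma_z^{x_n}$ and
\begin{equation}
|\psi_f\rangle=2^{-n/2}\sum_{k\in\{0,1\}^n}\ee^{\ii f(k)}|k\rangle .
\end{equation}
The vectors $Z^x|\psi_f\rangle$ form an orthonormal basis. Let $Q_f$ be the scheme that prepares
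$|\psi_f\rangle$ and measures in this basis, so that
\begin{equation}\label{pf}
p^f_x(U)=|\langle\psi_f|Z^xU|\psi_f\rangle|^2.
\end{equation}
It is proper, with classical strategies $\id$ and $\ii\sigma_z$. We abbreviate $\Gamma_{Q_f}$ to
$\Gamma_f$. For pure states the following normal form is due to \cite{ozdemir} (see also
\cite{kk}). We include a short proof that covers Definition~\ref{scheme}.

\begin{lemma}\label{normal}
Every proper scheme is locally equivalent to some $Q_f$.
\end{lemma}
\begin{proof}
By a local equivalence we can make $C_i^0=\id$ and
$C_i^1=\mathrm{diag}(\ee^{\ii\alpha_i},\ee^{-\ii\alpha_i})$. Let $\rho_x$ be the state produced by
the classical profile $x$. On the support of $\rho_x$ the operator $E_x$ is the identity and every
other $E_y$ is zero. Hence the $2^n$ supports are mutually orthogonal. As the space has dimension
$2^n$, each $\rho_x$ is pure and $E_x=\rho_x$. In particular $\rho$ is pure and $\sum_x\rho_x$ is
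the identity. The diagonal entries of this sum give $\rho_{kk}=2^{-n}$, so
$\rho=|\psi_f\rangle\langle\psi_f|$ for some $f$. The entry $(0,e_i)$ gives
$1+\ee^{2\ii\alpha_i}=0$, so $C_i^1=\pm\ii\sigma_z$.
\end{proof}

By M\"obius inversion, a phase function has a unique expansion
\begin{equation}\label{expansion}
f(k)=\sum_{S\subseteq N}t_S\prod_{i\in S}k_i,\qquad t_S\in\mathbb R/2\pi\mathbb Z.
\end{equation}
We write $f\equiv g$ if $f-g$ has the form $t_0+\sum_it_ik_i$, that is, if $f$ and $g$ have the
same coefficients for $|S|\ge2$. Substitutions $k\mapsto\eta k\oplus c$ respect this relation.
The \emph{interaction graph} of $f$ has vertex set $N$, and it joins distinct $i$ and $j$ if
$t_S\ne0$ for some $S\supseteq\{i,j\}$. If $|\psi_f\rangle$ is a product vector with respect to a
partition of $N$ into two parts, then $f$ is a sum of two functions of these parts, and no edge
crosses the partition.

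\begin{lemma}\label{easy}
Let $f$ and $g$ be phase functions and let $\Gamma$ be a classical game.
\begin{enumerate}
\item[(a)] If $g\equiv f(\,\cdot\oplus c)$, then $Q_g$ and $Q_f$ are locally equivalent.
\item[(b)] $(\eta\Gamma)_f\cong\Gamma_{f\circ\eta}$ for every permutation $\eta$.
\item[(c)] If $f\circ\eta=f$ and $\Gamma,\Gamma'$ satisfy~(\ref{classicaliso}), then
$\Gamma_f\cong\Gamma'_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $|\psi_g\rangle$ is obtained from $|\psi_f\rangle$ by operators $\sigma_x$ and diagonal
unitary operators on single qubits. These commute with every $Z^x$ up to sign. Next,
formula~(\ref{pf}) gives
\[
p^f_{\eta x\oplus c}\big(Z^c(\eta U)\big)=p^f_{\eta x}(\eta U)=p^{f\circ\eta}_x(U).
\]
This proves (b) and (c), since replacing $\sigma_z$ by $\ii\sigma_z\in\SU$ changes no probability.
\end{proof}
Part (c) is the argument of \cite{source}, written for a general phase function.

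\section{Entangling gates that preserve strong isomorphism}
Lemmas~\ref{normal} and~\ref{easy}(c) show that every proper scheme is insensitive to the order of
the strategies. The restrictions come from the numbering of the players. Our first example shows
that a scheme can fail the criterion even if its initial state is, up to local unitary operators,
the one produced by~(\ref{usual}).

\begin{example}\upshape
Let $n=3$ and $f(k)=\pi k_1(k_2+k_3)$, so that
$|\psi_f\rangle=(|0{+}{+}\rangle+|1{-}{-}\rangle)/\sqrt2$. Consider the game $\Gamma$ with
\[
u_1(x)=2,\qquad u_2(x)=(-1)^{x_2},\qquad u_3(x)=3,
\]
and the game $\Gamma'$ obtained by exchanging players 1 and 3. In both quantum games the payoff of
player 2 is the mean value of $\sigma_z\otimes\sigma_x\otimes\id$ in the state $U|\psi_f\rangle$.
It depends on $U_1$ but not on $U_3$. So the player who always earns 3 has no influence on the
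payoffs in $\Gamma_f$, and has some influence in $\Gamma'_f$. The two quantum games are therefore
not strongly isomorphic.
\end{example}

The example suggests looking at what a single player can do. Fix a player $i$ and write strings as
$(s,y)$, where $s$ is the $i$th bit and $y$ lists the other bits. Define
\begin{equation}\label{fourier}
\delta(l)=f(1,l)-f(0,l),\qquad
\lambda_y=2^{1-n}\sum_{l\in\{0,1\}^{n-1}}(-1)^{y\cdot l}\,\ee^{\ii\delta(l)}.
\end{equation}
By~(\ref{expansion}), a player $j$ is adjacent to $i$ in the interaction graph if and only if
$\delta$ depends on $l_j$. Equivalently, $\lambda_y\ne0$ for some $y$ with $y_j=1$.

Let $P_x(U)$ be the probability of outcome $x$ when player $i$ chooses
\[
U=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix},\qquad |a|^2+|b|^2=1,
\]
and all the others choose $\id$. The amplitude of the outcome $(s,y)$ is
\[
2^{-n}\sum_l(-1)^{y\cdot l}
\left(a+b\,\ee^{\ii\delta(l)}+(-1)^s\big(\bar a-\bar b\,\ee^{-\ii\delta(l)}\big)\right).
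\]
Writing $[\,\cdot\,]$ for the indicator of a condition, we obtain
\begin{equation}\label{single}
P_{(0,y)}(U)=[y=0](\re a)^2+\big(\im(b\lambda_y)\big)^2,\qquad
P_{(1,y)}(U)=[y=0](\im a)^2+\big(\re(b\lambda_y)\big)^2.
\end{equation}

We now construct one classical game whose quantum version reveals the phase function. Let
$n\ge3$, $\omega_j=\exp(\ii\pi/2^j)$ and $\tau(x)=\prod_j\omega_j^{x_j}$. No $\omega_j$ is real, and
the $2^n$ numbers $\tau(x)$ are distinct points of the unit circle. The \emph{test game} $T$ has
payoffs
\begin{equation}\label{test}
u_1(x)=3+\re\tau(x),\quad u_2(x)=6+\im\tau(x),\quad u_3(x)=9+[x=0],\quad
u_i(x)=3i\ \text{ for }i\ge4.
\end{equation}

\begin{lemma}\label{rigid}
Let $n\ge3$ and $T_f\cong T_g$. Then $f$ and $g$ have the same interaction graph. If this graph is
connected, then $g\equiv\pm f(\,\cdot\oplus c)$ for some choice of sign and some $c\in\{0,1\}^n$.
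\end{lemma}
\begin{proof}
In both quantum games the payoff of player $i$ lies in $[3i-1,3i+1]$. These intervals are
disjoint, so the isomorphism fixes every player. It is therefore a tuple
$\varphi=(\varphi_i)_{i\in N}$ of bijections of $\SU$, and by~(\ref{test}) it satisfies
\begin{equation}\label{two}
\sum_x\tau(x)\,p^f_x(U)=\sum_x\tau(x)\,p^g_x(\varphi(U)),\qquad p^f_0(U)=p^g_0(\varphi(U))
\end{equation}
for all $U\in\SU^n$. We do not assume that $\varphi$ is continuous or measurable.

\smallskip\noindent\emph{Step 1. The classical strategies.}
Let $A=\varphi(\id,\dots,\id)$. The second equation in~(\ref{two}) gives $p_0^g(A)=1$, that is,
$A|\psi_g\rangle\propto|\psi_g\rangle$. Replacing $\varphi_i(U)$ by $\varphi_i(U)A_i^{-1}$ therefore
preserves~(\ref{two}), and we may assume $\varphi_i(\id)=\id$ for all $i$.

Let $V_j=\varphi_j(\ii\sigma_z)$. If player $j$ chooses $\ii\sigma_z$ and the others choose $\id$,
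the first sum in~(\ref{two}) equals $\tau(e_j)$. A point of the unit circle is not a convex
combination of other points of the circle. Hence the image profile yields the outcome $e_j$ with
probability one. In other words, $V_j$ and $\sigma_z$, applied to qubit $j$, have the same effect on
$|\psi_g\rangle$ up to a phase. Operators on different qubits commute, so the same holds when
several of the $V_j$ are applied together.

\smallskip\noindent\emph{Step 2. One quantum player.}
Fix $i$. Let $P_x$, $\lambda_y$ refer to $f$, and let $P'_x$, $\lambda'_y$ refer to $g$. Fix
$U\in\SU$ and put $\Delta_x=P_x(U)-P'_x(\varphi_i(U))$. Suppose that player $i$ chooses $U$ and each
$j\ne i$ chooses $(\ii\sigma_z)^{z_j}$, where $z\in\{0,1\}^{n-1}$. By Step 1, in both games the
moves of the other players merely shift the outcome by $(0,z)$. The first equation in~(\ref{two})
becomes
\[
\sum_y\Big(\prod_{j\ne i}\omega_j^{\,y_j\oplus z_j}\Big)
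\left(\Delta_{(0,y)}+\omega_i\Delta_{(1,y)}\right)=0\qquad\text{for all }z.
\]
The matrix of this system is
$\bigotimes_{j\ne i}\left(\begin{smallmatrix}1&\omega_j\\\omega_j&1\end{smallmatrix}\right)$, which
is invertible. So $\Delta_{(0,y)}+\omega_i\Delta_{(1,y)}=0$ for all $y$. Since the $\Delta_x$ are real
and $\omega_i$ is not, we conclude that
\begin{equation}\label{sameP}
P_x(U)=P'_x(\varphi_i(U))\qquad\text{for all $x$ and all $U\in\SU$}.
\end{equation}
For $y\ne0$, formula~(\ref{single}) gives $P_{(0,y)}(U)+P_{(1,y)}(U)=|b|^2|\lambda_y|^2$. Taking the
maximum over $U$ and using that $\varphi_i$ is onto, we get $|\lambda_y|=|\lambda'_y|$. Thus $f$ and
$g$ have the same interaction graph.

\smallskip\noindent\emph{Step 3. Replacing $\varphi$ by linear maps.}
From now on the graph is connected. For each player $i$ we can then choose $y(i)\ne0$ with
$\lambda_{y(i)}\ne0$. Adding $t k_i$ to a phase function multiplies the
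coefficients~(\ref{fourier}) of player $i$ by $\ee^{\ii t}$ and leaves those of the other players
unchanged. By Lemma~\ref{easy}(a), such a change of $f$ or $g$ affects neither the hypothesis nor
the conclusion. We may therefore assume that $\lambda_{y(i)}=\lambda'_{y(i)}>0$ for every $i$, and
take $\varphi$ as in Steps 1 and 2 for the modified pair.

Fix $i$, and let $(a,b)$ and $(a',b')$ be the first rows of $U$ and $\varphi_i(U)$.
Equations~(\ref{single}) and~(\ref{sameP}) with $y=y(i)$ give
\begin{equation}\label{bsigns}
(\re b')^2=(\re b)^2,\qquad(\im b')^2=(\im b)^2.
\end{equation}
In particular $|a'|=|a|$ and $(b')^2\in\{b^2,\bar b^2\}$. Moreover,
$P_{(0,0)}(U)-P_{(1,0)}(U)=\re(a^2)-\re(b^2\lambda_0^2)$, and the same formula with primes holds for
$g$. Hence for each $U$ we have
\begin{equation}\label{branch}
\re(a^2)-\re\big((a')^2\big)=\re(b^2w)\quad\text{for some }
w\in\Omega=\left\{\lambda_0^2-(\lambda'_0)^2,\ \lambda_0^2-\overline{(\lambda'_0)^2}\right\}.
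\end{equation}
Let $O_i$ be the set of all $U$ such that $2|a|^2<|\re(b^2w)|$ for every nonzero $w\in\Omega$. This
set is open, and it contains all but finitely many matrices with $a=0$. The left side
of~(\ref{branch}) has modulus at most $2|a|^2$, so for $U\in O_i$ the equation can hold only with
$w=0$. Together with $|a'|=|a|$ this yields
\begin{equation}\label{asigns}
(\re a')^2=(\re a)^2,\qquad(\im a')^2=(\im a)^2\qquad\text{for }U\in O_i.
\end{equation}
By~(\ref{bsigns}) and~(\ref{asigns}), at each point of $O_i$ the map $\varphi_i$ agrees with one of
the 16 linear maps that change the signs of coordinates in the basis
$\id,\ii\sigma_x,\ii\sigma_y,\ii\sigma_z$. These maps are
\[
U\mapsto\pm\sigma U\sigma\quad\text{and}\quad U\mapsto\pm\sigma U^\dag\sigma,
\qquad\sigma\in\{\id,\sigma_x,\sigma_y,\sigma_z\}.
\]
A finite union of nowhere dense sets is nowhere dense. So one of the 16 maps, say $L_i$, agrees
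with $\varphi_i$ on a set whose closure has nonempty interior. Put $L=(L_i)_{i\in N}$.
By~(\ref{two}) and continuity, the identity
\begin{equation}\label{linear}
p_0^f(U)=p_0^g(L(U))
\end{equation}
holds on a nonempty open subset of $\SU^n$. Both sides are real analytic and $\SU^n$ is connected,
so it holds everywhere.

\smallskip\noindent\emph{Step 4. Recovering the state.}
We use unique factorization of polynomials, as is done in multidimensional phase retrieval
\cite{hayes}. For a complex $2\times2$ matrix $M$ put $M^\#=\sigma_yM^{\mathsf T}\sigma_y$. This
operation is complex linear, and $U^\#=U^\dag$ for $U\in\SU$. For a vector $\chi$ and a set
$I\subseteq N$ define the multilinear form
\[
F_{\chi,I}(M_1,\dots,M_n)=\langle\chi|M_1'\otimes\dots\otimes M_n'|\chi\rangle,\qquad
M'_i=\begin{cases}M_i^\#&\text{if }i\in I,\\ M_i&\text{if }i\notin I.\end{cases}
\]
On $\SU^n$ the complex conjugate of $F_{\chi,I}$ is $F_{\chi,N\setminus I}$. Write $\psi=\psi_f$. Let
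$\chi$ be the image of $\psi_g$ under the tensor product of the matrices $\sigma$ that occur in
$L_1,\dots,L_n$, and let $I$ be the set of players for which $L_i$ involves $U^\dag$.
Then~(\ref{linear}) reads
\begin{equation}\label{factor}
F_{\psi,\emptyset}\,F_{\psi,N}=F_{\chi,I}\,F_{\chi,N\setminus I}.
\end{equation}
Both sides are homogeneous of degree two in each $M_i$. So~(\ref{factor}) holds whenever each $M_i$
is a real combination of $\id,\ii\sigma_x,\ii\sigma_y,\ii\sigma_z$. These four matrices form a complex
basis, so~(\ref{factor}) is an identity of polynomials in the entries of $M_1,\dots,M_n$.

The polynomial $F_{\psi,\emptyset}$ is irreducible. Indeed, it is homogeneous of degree one in each
$M_i$, so two nonconstant factors would depend on complementary sets of the matrices $M_i$. Then
$|\psi\rangle\langle\psi|$ would be a tensor product and $\psi$ a product vector, which is impossible
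for a connected interaction graph. It follows that $F_{\psi,\emptyset}$ divides one of the factors on
the right of~(\ref{factor}). The degrees are equal, so after exchanging $I$ with its complement if
necessary we have $F_{\psi,\emptyset}=\mu F_{\chi,I}$ with a constant $\mu\ne0$. Equivalently,
\[
|\psi\rangle\langle\psi|=\mu\,\big(|\tilde\chi\rangle\langle\tilde\chi|\big)^{\mathsf T_I},
\]
where $\tilde\chi$ is obtained from $\chi$ by applying $\sigma_y$ to the qubits in $I$, and
$\mathsf T_I$ is the partial transpose on these qubits.

Suppose that $\emptyset\ne I\ne N$, and let $d$ be the Schmidt rank of $\tilde\chi$ between $I$ and
its complement. The partial transpose has rank $d^2$, so $d=1$. But then $\psi$ is again a product
vector. Hence $I=\emptyset$ or $I=N$. Accordingly, $\psi_g$ is proportional to the image of $\psi_f$,
or of its complex conjugate $\psi_{-f}$, under a tensor product of Pauli matrices. On qubit $i$ the
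matrix $\sigma_z$ adds $\pi k_i$ to the phase function, and $\sigma_x$ replaces $k$ by $k\oplus e_i$.
Therefore $g\equiv\pm f(\,\cdot\oplus c)$.
\end{proof}

We shall apply Lemma~\ref{rigid} with $g=f\circ\eta$. It provides a sign and a shift for each $\eta$
separately. The next lemma removes all of them with a single shift.

\begin{lemma}\label{cube}
Let $n\ge3$. Suppose that for every 3-cycle $\eta$ we have
$f\circ\eta\equiv\pm f(\,\cdot\oplus c)$, where the sign and $c$ may depend on $\eta$. Then there
are $w\in\{0,1\}^n$ and $h\colon\{0,\dots,n\}\to\mathbb R$ such that $f(k\oplus w)\equiv h(|k|)$.
\end{lemma}
\begin{proof}
It is enough to shift $f$ so that, for $|S|\ge2$, the coefficient $t_S$ depends only on $|S|$. This
holds as soon as $f\circ\eta\equiv f$ for all even permutations $\eta$, because for $n\ge3$ they act
transitively on the subsets of each size.

Let $\mathcal G$ be the group of maps $\gamma(k)=\eta k\oplus c$ with $f\circ\gamma\equiv f$, and let
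$\mathcal K$ be the set of vectors $c$ such that the translation by $c$ belongs to $\mathcal G$. For a
3-cycle $\eta$ the hypothesis gives a map $\gamma(k)=\eta k\oplus c$ with
$f\circ\gamma\equiv\pm f$. Its cube is a translation, so $\gamma^6$ is the identity. Thus $\gamma^4$
lies in $\mathcal G$, has order three and has linear part $\eta$. Since $3$ does not divide $2^n$, it
fixes some point $w$. We have shown that for every 3-cycle $\eta$ there is $w$ such that
$\mathcal G$ contains
\[
\gamma_{\eta,w}(k)=\eta k\oplus\eta w\oplus w.
\]
Conjugating by these maps, we see that $\mathcal K$ is invariant under even permutations.

Suppose first that $\mathcal K$ contains a nonconstant string $v$. Take a 3-cycle $\eta$ on three
positions where $v$ is not constant. Then $\eta v\oplus v\in\mathcal K$ has exactly two ones. By
invariance, $\mathcal K$ contains all strings with two ones, and hence all strings of even weight.
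As $\eta w\oplus w$ always has even weight, every 3-cycle belongs to $\mathcal G$, and we are done.

Suppose now that $\mathcal K$ contains only constant strings. The cycles $\eta_l=(1\;2\;l)$ with
$3\le l\le n$ generate the even permutations. Choose $w^l$ with $\gamma_{\eta_l,w^l}\in\mathcal G$.
This map depends only on the bits $w^l_1,w^l_2,w^l_l$, and it does not change if all three are
flipped. So we may take $w^l_1=0$. If the bit $w^l_2$ is the same for all $l$, then one string $w$
serves for all $l$, and the function $f(\,\cdot\oplus w)$ is invariant, up to $\equiv$, under all
even permutations.

Otherwise $n\ge4$, and after renumbering we have $w^3_2=0$ and $w^4_2=1$. By shifting $f$ in the
coordinates 3 and 4 we may take $w^3=0$ and $w^4=e_2$. Then $\mathcal G$ contains $\eta_3$ and the map
\[
s(k)=\eta_3\big(\gamma_{\eta_4,e_2}(k)\big)=(k_3,\,k_4,\,1-k_1,\,1-k_2,\,k_5,\dots,k_n).
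\]
The square of $s$ is the translation by $e_1\oplus e_2\oplus e_3\oplus e_4$. This string must be
constant, so $n=4$. Invariance under $\eta_3$ gives
\[
t_{12}=t_{13}=t_{23},\qquad t_{14}=t_{24}=t_{34},\qquad t_{124}=t_{134}=t_{234}.
\]
The coefficients of $k_1k_2$ and $k_1k_2k_3$ in $f\circ s$ are $t_{34}$ and $t_{134}$. Hence
$t_{12}=t_{34}$ and $t_{123}=t_{134}$, and again $t_S$ depends only on $|S|$ for $|S|\ge2$.
\end{proof}

We can now state the general result. Let $\sigma_x^{(i)}$ denote $\sigma_x$ acting on qubit $i$. For
$h\colon\{0,\dots,n\}\to\mathbb R$ define the gate
\begin{equation}\label{Jh}
J_h=\exp\big(\ii h(W)\big),\qquad W=\frac12\sum_{i=1}^n\left(\id-\sigma_x^{(i)}\right).
\end{equation}
Hadamard matrices on all qubits turn $W$ into the diagonal operator with entries $|k|$. So the EWL
scheme with the gate $J_h$ is locally equivalent to $Q_f$ with $f(k)=h(|k|)$. The usual
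gate~(\ref{usual}) corresponds to $h(m)=(-1)^m\pi/4$.

\begin{proposition}\label{main}
A proper scheme $Q$ preserves strong isomorphism if and only if it is locally equivalent to the EWL
scheme with a gate $J_h$ of the form~(\ref{Jh}). For $n\ge3$ this is also equivalent to the
condition that $T_Q\cong(\eta T)_Q$ for every 3-cycle $\eta$, where $T$ is the
game~(\ref{test}).
\end{proposition}
\begin{proof}
The gates $J_h$ preserve strong isomorphism by Lemma~\ref{easy}(c). For the converse we may assume
$Q=Q_f$ by Lemma~\ref{normal}. If $n=2$, then $f\equiv t_{12}k_1k_2$, which is a function of $|k|$,
and Lemma~\ref{easy}(a) applies.

Let $n\ge3$. A scheme that preserves strong isomorphism satisfies the condition on $T$, so it
suffices to assume that condition. By Lemma~\ref{easy}(b) we have $T_f\cong T_{f\circ\eta}$ for
every 3-cycle $\eta$. By Lemma~\ref{rigid}, the interaction graph of $f$ is invariant under all
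3-cycles, so it is either empty or complete. If it is empty, then $f\equiv0$. If it is complete,
the second part of Lemma~\ref{rigid} gives the hypothesis of Lemma~\ref{cube}. In both cases
$f(k\oplus w)\equiv h(|k|)$ for some $w$ and $h$, and Lemma~\ref{easy}(a) completes the proof.
\end{proof}

A proper scheme is described by the $2^n-n-1$ coefficients $t_S$ with $|S|\ge2$. The criterion leaves
$n-1$ of them, one for each size of $S$. We next ask how much entanglement they can provide.

The initial state of a proper scheme is pure. We measure the entanglement between a set
$R\subseteq N$ and the other players by the entropy $\mathcal S(\rho_R)=-\tr(\rho_R\log_2\rho_R)$ of
the reduced initial state. Let $\mathcal E(n,r)$ be the supremum of $\mathcal S(\rho_R)$ over all sets
with $|R|=r$ and all proper $n$-player schemes that preserve strong isomorphism. Put
\[
b_u=2^{-r}\binom ru,\qquad H_r=-\sum_{u=0}^rb_u\log_2b_u.
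\]
It is standard that $H_r=\frac12\log_2r+O(1)$.

\begin{proposition}\label{entanglement}
For $1\le r\le n/2$ we have
\[
H_r-\log_2\left(1+4\sqrt{r/n}\right)\le\mathcal E(n,r)\le H_r.
\]
The lower bound is reached with a gate $\exp(\ii\alpha W^2/2)$ for a suitable $\alpha$. In
particular, $\mathcal E(n,\lfloor n/2\rfloor)=\frac12\log_2n+O(1)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{main} we only need to consider $\psi_f$ with $f(k)=h(|k|)$. Let $m=n-r$, and let
$|D_u\rangle$ be the normalized sum of the $r$-bit strings with $u$ ones. Then
\[
|\psi_f\rangle=\sum_{u=0}^r\sqrt{b_u}\,|D_u\rangle|\chi_u\rangle,\qquad
|\chi_u\rangle=2^{-m/2}\sum_{l\in\{0,1\}^m}\ee^{\ii h(u+|l|)}|l\rangle.
\]
So $\rho_R$ is supported on the span of the $|D_u\rangle$, where it has entries
$\sqrt{b_ub_v}\,\langle\chi_v|\chi_u\rangle$. Its diagonal part is
$\beta=\mathrm{diag}(b_0,\dots,b_r)$, and the relative entropy of $\rho_R$ with respect to $\beta$ is
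$H_r-\mathcal S(\rho_R)$. Relative entropy is nonnegative, and it does not exceed the sandwiched
R\'enyi divergence of order two \cite{renyi}. That is,
\begin{equation}\label{renyi}
0\le H_r-\mathcal S(\rho_R)\le\log_2\tr\big(\beta^{-1/2}\rho_R\beta^{-1/2}\rho_R\big)
=\log_2\Big(1+\sum_{u\ne v}\sqrt{b_ub_v}\,|\langle\chi_v|\chi_u\rangle|^2\Big).
\end{equation}
The first inequality is the upper bound.

For the lower bound take $h(j)=\alpha j^2/2$, which gives the one-axis twisting gate of
\cite{kitagawa} up to local rotations. Then
\[
|\langle\chi_v|\chi_u\rangle|^2=4^{-m}\sum_{l,l'}\ee^{\ii\alpha(u-v)(|l|-|l'|)}.
\]
For $u\ne v$ the mean of this expression over $\alpha\in[0,2\pi]$ is
$4^{-m}\binom{2m}{m}\le(\pi m)^{-1/2}$. Next, put $q_u=1+(2u-r)^2/r$. The binomial variance gives
$\sum_ub_uq_u=2$, and comparison with an integral gives $\sum_u1/q_u\le1+\pi\sqrt r/2$. By the
Cauchy-Schwarz inequality,
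\[
\sum_{u\ne v}\sqrt{b_ub_v}=\Big(\sum_u\sqrt{b_u}\Big)^2-1\le1+\pi\sqrt r\le(1+\pi)\sqrt r.
\]
As $m\ge n/2$, the mean over $\alpha$ of the last sum in~(\ref{renyi}) is at most
$(1+\pi)\sqrt{2/\pi}\,\sqrt{r/n}<4\sqrt{r/n}$. For some $\alpha$ the sum does not exceed its mean.
\end{proof}

The classification also limits the computational power of the scheme.

\begin{proposition}\label{simulation}
Let $Q$ be a proper scheme that preserves strong isomorphism, specified by the numbers
$\ee^{\ii h(0)},\dots,\ee^{\ii h(n)}$ and the local equivalence of Proposition~\ref{main}. Given a
profile $U\in\SU^n$, one can sample the outcome distribution $(p_x(U))_x$ exactly with $O(n^5)$
arithmetic operations on complex numbers and $n$ tosses of biased coins.
\end{proposition}
\begin{proof}
We absorb the local equivalence into $U$. Let $\zeta=\exp(2\pi\ii/(n+1))$. The discrete Fourier
transform gives numbers $c_t$ with $\ee^{\ii h(j)}=\sum_{t=0}^nc_t\zeta^{tj}$ for $0\le j\le n$. Hence
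$J_h=\sum_tc_t\zeta^{tW}$, and each $\zeta^{tW}$ is a tensor product of one-qubit operators. The final
state is therefore a combination of $(n+1)^2$ explicit product vectors,
\[
J_h^\dag UJ_h|0\dots0\rangle=\sum_\mu d_\mu\,|v_1^\mu\rangle\otimes\dots\otimes|v_n^\mu\rangle.
\]
The probability that the first $j$ bits of the outcome are $x_1,\dots,x_j$ equals
\[
\sum_{\mu,\nu}\bar d_\mu d_\nu\prod_{i\le j}\langle v_i^\mu|x_i\rangle\langle x_i|v_i^\nu\rangle
\prod_{i>j}\langle v_i^\mu|v_i^\nu\rangle.
\]
We compute all the products over $i>j$ in advance, with $O(n^5)$ operations. We then draw the bits
one after another from their conditional distributions, updating the products over $i\le j$. Each
bit takes $O(n^4)$ operations.
\end{proof}

The last two examples show that properness alone implies neither limitation. In fact, large
entanglement survives if we demand invariance only under a small group of permutations of the
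players.

\begin{example}\label{groups}\upshape
Let $G$ be a group of permutations of $N$, and let $R\subseteq N$ have $r\le n/2$ elements. Choose $f$
to be constant on the orbits of $G$ in $\{0,1\}^n$, with independent uniform values on different
orbits (for trivial $G$ this gives a phase-random state \cite{nakata}). By Lemma~\ref{easy}(c), the
scheme $Q_f$ preserves every strong isomorphism with $\eta\in G$. Splitting strings according to $R$,
we have
\[
\tr\rho_R^2=4^{-n}\sum_{k,k',l,l'}\exp\big(\ii\,[f(k,l)-f(k',l)+f(k',l')-f(k,l')]\big).
\]
A term has mean zero unless the orbit of $(k,l)$ contains $(k',l)$ or $(k,l')$. The fraction of such
terms is at most $|G|(2^{-r}+2^{r-n})\le2^{1-r}|G|$. Since
$\mathcal S(\rho_R)\ge-\log_2\tr\rho_R^2$, some $f$ satisfies
\[
\mathcal S(\rho_R)\ge r-1-\log_2|G|.
\]
For trivial $G$ and $r=\lfloor n/2\rfloor$ this is $n/2-O(1)$. By \cite{maroti}, a primitive group
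that does not contain all even permutations has order less than $50\,n^{\sqrt n}$. Every such group
therefore allows $n/2-O(\sqrt n\log n)$ ebits between two halves of the players. A group that contains
all even permutations allows only $\frac12\log_2n+O(1)$, by Propositions~\ref{main}
and~\ref{entanglement}.
\end{example}

\begin{example}\upshape
Let $q$ be a polynomial of degree at most three in $k_2,\dots,k_n$ over the two-element field, and let
$f(k)=\pi k_1q(k_2,\dots,k_n)$. The scheme $Q_f$ is proper, and it can be implemented with $O(n^3)$
gates on at most four qubits each. Let player 1 choose $\ii\sigma_x$ and let the others choose $\id$.
By~(\ref{single}), the outcome $0\dots0$ has probability
\[
\Big(2^{1-n}\sum_{l\in\{0,1\}^{n-1}}(-1)^{q(l)}\Big)^2.
\]
Computing this number from $q$ is $\#\mathsf P$-hard \cite{bms}. For the schemes of
Proposition~\ref{main}, by contrast, the proof of Proposition~\ref{simulation} computes any outcome
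probability with polynomially many operations.
\end{example}

\section{Conclusions}
Preservation of strong isomorphism has so far served to select the strategy sets of a quantum game.
We have shown that it also determines the form of the entangling gate. Among proper schemes with one
qubit and the strategy set $\SU$ for each player, the result of \cite{source} extends to the gates
$\exp(\ii h(W))$ and, up to local equivalence, to nothing else. Some of these gates are far more
entangling than the usual one, but the entanglement between two halves of the players stops at
$\frac12\log_2n+O(1)$ ebits. The quantum referee of such a scheme can also be replaced by an
efficient classical one to whom the players report their operators. By Example~\ref{groups}, the bound
on entanglement is the price of letting the players be renumbered freely, since the order of their
strategies imposes no restriction on the gate.

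Our proof uses the whole group $\SU$ and the fact that each player holds a single qubit. It does not
cover restricted strategy sets, larger local systems, or a referee who keeps a quantum system of
their own.

\end{document}
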